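\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Part}{\textsc{Part}}
\newcommand{\Flow}{\textsc{Flow}}

\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Preemptive Online Partitioning: An Optimal Randomized Algorithm\\
for Two Partitions and New Lower Bounds for More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In preemptive online partitioning, a sequence of weights has to be cut into $p$ contiguous partitions so that the heaviest one is as light as possible. A separator can be inserted only after the current request, and it can be removed at any time. Konrad and Tonoyan introduced this problem and determined its randomized competitive ratio for $p=2$ on all-ones sequences. For weighted sequences and for larger $p$, their bounds do not match. We show how far they can be improved.

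For $p=2$ and arbitrary weights, we give a randomized algorithm that is $\frac32$-competitive against an oblivious adversary. This is optimal and closes the gap between $1.5$ and $1.628$.

For every $p$, we prove that randomized algorithms have competitive ratio at least $p\ln 4/(p-1+\ln 4)$, both on all-ones sequences and on continuous flows. For flows, a known checkpointing scheme matches this bound as $p\to\infty$. The optimal ratio for flows thus tends to $\ln 4\approx 1.386$ even with randomization. The previous randomized lower bound for general $p$ was $\frac65$, and it did not apply to flows.

Last, for every $p\ge3$, deterministic algorithms have competitive ratio at least $1.6956$ on weighted sequences. The ratio $1.68$ that Konrad and Tonoyan obtain for flows is therefore out of reach of deterministic algorithms when weights are arbitrary.
\end{abstract}

\section{Introduction}
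An online algorithm that partitions its input has to place boundaries before it knows how much data there is. A boundary that is well placed now is useless once the input has grown tenfold. Konrad and Tonoyan~\cite{kt17} showed that \emph{preemption}, the right to withdraw a boundary and reuse it at the current position, is enough to obtain constant competitive ratios for partitioning sequences. Their work leaves two questions:
\begin{enumerate}
\item What are the best ratios that randomized algorithms can achieve?
\item How much harder do heavy requests make the problem?
\end{enumerate}
We answer the first question for two partitions and, asymptotically, for continuous flows. For the second, we show that heavy requests cost deterministic algorithms a constant factor, however large the number of partitions is.

\mypara{Partitioning Sequences and Flows}
In \Part, positive weights arrive one by one, and the algorithm maintains at most $p-1$ separators. Its cost, the \emph{bottleneck value}, is the weight of a heaviest partition. For $p=2$, deterministic algorithms cannot beat the ratio $2$. The randomized ratio for $p=2$ is about $1.344$ on long all-ones sequences, and it was known to lie between $1.5$ and $1.628$ on weighted sequences. For general $p$, Konrad and Tonoyan give an upper bound of $2$ and lower bounds of $4/3$ (deterministic) and $6/5$ (randomized).

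In the continuous version \Flow, the input is a growing interval that can be cut at any moment. The main result of~\cite{kt17} is a deterministic scheme for \Flow{} with ratio $1.68+O(1/p)$ when $p$ is a power of two. \Flow{} coincides with \emph{online checkpointing} with $p-1$ checkpoints~\cite{aps13,bdns13}, for which Bar-On et al.~\cite{b20} proved that the optimal deterministic ratio tends to $\ln4$. As far as we know, this is also the best published deterministic lower bound for \Part{} with large $p$, and no lower bound has been published for the expected bottleneck value in \Flow{} with $p\ge3$.

\mypara{Our Results}
All randomized bounds are against an oblivious adversary. We first give a randomized $3/2$-competitive algorithm for \Part{} with $p=2$ and arbitrary weights (\textbf{Theorem~\ref{thm:two}}). The guarantee has no additive error term, and it matches the lower bound of~\cite{kt17}.

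We then turn to general $p$. For every $p\ge3$, every deterministic algorithm for \Part{} has ratio at least $\gamma\approx1.6956$, the real root of $\gamma^3=\gamma^2+2$ (\textbf{Theorem~\ref{thm:det}}). This bound uses weighted requests and the rule that a separator is placed before the next request is seen. We do not know whether it is tight.

Last, for every $p\ge2$, every randomized algorithm for \Flow, or for \Part{} on all-ones sequences, has ratio at least $p\ln4/(p-1+\ln4)$ (\textbf{Theorem~\ref{thm:flow}}). This exceeds $6/5$ for all $p\ge3$. It follows that the optimal randomized ratio for \Flow{} tends to $\ln4$ as $p\to\infty$ (\textbf{Corollary~\ref{cor:flow}}).

\mypara{Techniques}
The algorithm of~\cite{kt17} for $p=2$ can be viewed as a clock that shows the logarithm of the total weight. The separator moves whenever the clock passes a point of a randomly shifted grid. The speed of this clock is a compromise. On the sequence $1,1,2,4,\dots$, the separator should survive two or three doublings of the total weight. On small requests it should move much more often, so that it is still near the center if a single request suddenly doubles the total.

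We keep the shifted grid and let the input determine the speed. After every request, our clock advances just until a weighted average of the two most recent thirds of the separator's distribution has caught up with the total weight. Acting only as much as a possible bad continuation requires is the principle behind the threat-based strategies of El-Yaniv et al.~\cite{efkt01}. Our rule yields one linear equation for every request. The analysis needs only two of these, at the end and at the center of the sequence, together with the fact that the clock never advances further than necessary.

The deterministic lower bound of~\cite{b20} for \Flow{} assumes that the bottleneck value is small at all times. A run of a randomized algorithm need not have this property. We instead prove an inequality that holds for \emph{every} run: if $B(t)$ is the bottleneck value at time $t$, then $\int dt/B(t)$ grows by at most about $p/2$ per doubling of time, on average. The proof is an induction over the tree of merges. The Cauchy--Schwarz inequality then bounds the ratio at a log-uniform stopping time, the distribution that~\cite{kt17} uses for $p=2$.

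Our deterministic lower bound uses unit requests to pin down all separators but one. The remaining separator has two candidate positions, and each is punished by two further requests.

\mypara{Further Related Work}
The case $p=2$ is also the subject of~\cite{kt18}. Online checkpointing in the above sense was introduced by Ahlroth et al.~\cite{aps13}. Bringmann et al.~\cite{bdns13} achieved $\ln4+o(1)$ when the number of checkpoints is a power of two, and proved a deterministic lower bound of $2-\ln2-o(1)$, before the gap was closed in~\cite{b20}. Streaming algorithms for \Part{} were studied by Konrad and Kozma~\cite{kk14}.

\mypara{Outline}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:two} treats $p=2$, and Section~\ref{sec:anyp} contains the two lower bounds for general $p$.

\section{Preliminaries}\label{sec:prelim}
We use the preemptive online model as defined in~\cite[Section~2]{kt17}.

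\begin{definition}[\Part]
Requests $w_1,\dots,w_n>0$ arrive online, and $n$ is unknown. Let $t_0=0$ and $t_i=w_1+\dots+w_i$. On receiving $w_i$, the algorithm may remove separators and may insert one at position $t_i$. At most $p-1$ separators are in place at any time. They cut $[0,t_n]$ into partitions, and the bottleneck value is the length of a longest partition.
\end{definition}

The weights in~\cite{kt17} are integers. Our algorithm works for real weights, and our lower bounds hold for integer weights.

\begin{definition}[\Flow]
At every real time $t$, the algorithm may remove separators and may insert one at position $t$. It keeps at most $p-1$ separators and makes finitely many insertions in every bounded period. The input stops at an unknown time $t$ after an initial warm-up period, and the optimal bottleneck value is then $t/p$.
\end{definition}

\mypara{Competitive Ratio}
An algorithm is $R$-competitive if, on every input fixed in advance, its expected bottleneck value is at most $R$ times the optimal one. We write $\ln^+x=\max\{0,\ln x\}$.

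Since no separator can be inserted inside an existing partition, we have the following.

\begin{observation}\label{obs:mono}
In every run of every algorithm, the bottleneck value is non-decreasing in time.
\end{observation}

\section{Guessing the Center of a Weighted Sequence: \Part{} for $p=2$}\label{sec:two}
\subsection{Algorithm}
We use the constants
\[
\kappa=\tfrac{1+\sqrt7}{2}=1.82287\ldots,\qquad K=\kappa+\tfrac12,\qquad c=\kappa-1 .
\]
They satisfy $c^2=\frac32-c$ and $K=(\kappa+1)c=c+\frac32$.

The algorithm maintains clock values $0=F_0<F_1<\cdots$ and a step function $S$, which equals $0$ on $(-\infty,0]$ and $t_i$ on $(F_{i-1},F_i]$. The clock is driven by the quantity
\[
A(F)=\frac1K\left(\kappa\int_{F-1}^{F}S+\int_{F-2}^{F-1}S\right).
\]
A separator that has not yet been placed is considered to be at position $0$.

\begin{algorithm}[H]
\caption{Guessing the weighted center}\label{alg:two}
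\begin{algorithmic}
\STATE choose $\delta\in[0,3)$ uniformly at random
\FOR{each request $i=1,2,\dots$}
\STATE extend $S$ beyond $F_{i-1}$ with value $t_i$, up to the first $F_i>F_{i-1}$ with $A(F_i)=t_i$
\IF{$(F_{i-1},F_i]$ contains a point of $\delta+3\mathbb Z$}
\STATE move the separator to $t_i$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The value $F_i$ exists because $A$ is continuous, $A(F_{i-1})=t_{i-1}<t_i$, and an extension of length $2$ would raise $A$ to $(\kappa+1)t_i/K>t_i$. The clock values do not depend on $\delta$.

For example, on $1,1,2,4,\dots$ we get $F_i=i+\frac12$. From the third request on, the separator is then uniformly distributed over the last three prefix sums.

\textbf{Remark.} The algorithm stores $S$ on the last two units of the clock. Unlike the algorithm of~\cite{kt17}, it may therefore have to remember many requests.

\begin{theorem}\label{thm:two}
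Algorithm~\ref{alg:two} is $\frac32$-competitive for \Part{} with $p=2$ and arbitrary positive weights. No randomized algorithm for this problem has a smaller ratio.
\end{theorem}

\subsection{Analysis}
Fix an input with $n$ requests. We read $S$ backwards and normalize it: for $m\ge0$, let
\[
\sigma(m)=S(F_n-m)/t_n,\qquad X(m)=\int_m^{m+1}\sigma .
\]
The function $\sigma$ is non-increasing and takes values in $[0,1]$. Hence its average over an interval is at most its average over any initial part, and at least its average over any final part. We refer to these facts as \emph{monotonicity}.

\begin{lemma}\label{lem:basic}
The expected bottleneck value is $t_n(1-\Gamma/3)$, where $\Gamma=\int_0^3\min\{\sigma,1-\sigma\}$. Moreover,
\begin{align}
\kappa X(m)+X(m+1)&\le K\sigma(m)&&\text{for all }m\ge0,\label{eq:lazy}\\
\kappa X(m)+X(m+1)&=Kt_i/t_n&&\text{for }m=F_n-F_i,\ 0\le i\le n.\label{eq:tight}
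\end{align}
\end{lemma}
\begin{proof}
The unique point $\varphi$ of $\delta+3\mathbb Z$ in $(F_n-3,F_n]$ is uniformly distributed in this interval. The final separator is at $S(\varphi)$, so the lighter partition has expected weight $t_n\Gamma/3$.

Equation~\eqref{eq:tight} restates $A(F_i)=t_i$. Since $F_i$ is the first point at which $A$ reaches $t_i$, we have $A\le t_i=S$ on $(F_{i-1},F_i]$. Both $A$ and $S$ vanish on $(-\infty,0]$. This gives~\eqref{eq:lazy}.
\end{proof}

Inequality~\eqref{eq:lazy} forces the distribution of the separator to be spread out, in the following sense.

\begin{lemma}\label{lem:spread}
For every $m\ge0$, we have $X(m)\ge0.95\,X(m+1)+0.36\,X(m+2)$.
\end{lemma}
\begin{proof}
For $r\in[0,1]$, let $v(r)=\int_{m+r}^{m+1}\sigma$. By~\eqref{eq:lazy} at $m+r$ and monotonicity,
\begin{align*}
K\sigma(m+r)&\ge\kappa v(r)+X(m+1)+c\int_{m+1}^{m+1+r}\sigma+\int_{m+2}^{m+2+r}\sigma\\
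&\ge\kappa v(r)+(1+cr)X(m+1)+rX(m+2).
\end{align*}
Let $k=\kappa/K>0.78$. Since $v'(r)=-\sigma(m+r)$ at all but finitely many points, we obtain
\[
-K\,\bigl(e^{kr}v(r)\bigr)'\ge e^{kr}\bigl((1+cr)X(m+1)+rX(m+2)\bigr).
\]
We integrate over $[0,1]$ and use $v(0)=X(m)$ and $v(1)=0$. The bound $e^z\ge1+z+z^2/2+z^3/6$ gives $\int_0^1e^{kr}dr>1.51$ and $\int_0^1re^{kr}dr>0.85$. The lemma follows because $(1.51+0.85c)/K>0.95$ and $0.85/K>0.36$.
\end{proof}

The next lemma is the main step of the analysis.

\begin{lemma}\label{lem:main}
Let $t_i$ be the largest prefix sum with $t_i\le t_n/2$, and write $u=t_i/t_n=\frac12-\epsilon$. Then $\Gamma\ge\frac34-\frac92\epsilon$.
\end{lemma}
\begin{proof}
Let $D=F_n-F_i$. Then $\sigma>\frac12$ on $[0,D)$ and $\sigma\le u$ on $[D,\infty)$. By~\eqref{eq:tight},
\begin{equation}\label{eq:twoeq}
\kappa X(0)+X(1)=K,\qquad \kappa X(D)+X(D+1)=Ku .
\end{equation}
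Since $X(D+1)\le X(D)\le u$ and $K=(\kappa+1)c$, there is a $Y\in[c,1]$ with
\[
X(D)=uY,\qquad X(D+1)=u(K-\kappa Y).
\]
We have $D\ge1$, since otherwise $X(0)<1$ and $X(1)\le\frac12$, which contradicts~\eqref{eq:twoeq}.

\smallskip\noindent\textbf{Case 1:} $1\le D\le2$.
Let $Z=\int_0^D\sigma$. By~\eqref{eq:twoeq} and monotonicity,
\[
K=cX(0)+\int_0^2\sigma\ge\frac{cZ}{D}+Z+(2-D)uY,
\qquad
\int_D^3\sigma\ge uY+(2-D)u(K-\kappa Y).
\]
As $\Gamma=D-Z+\int_D^3\sigma$, it follows that
\[
\Gamma\ge G(u,Y):=D-\frac{D\bigl(K-(2-D)uY\bigr)}{D+c}+uY+(2-D)u(K-\kappa Y).
\]
The function $G$ is affine in $u$, and the coefficient of $u$ is a sum of three terms in $[0,1]$. Thus $G(u,Y)\ge G(\frac12,Y)-3\epsilon$. It is also affine in $Y$, so it suffices to consider $Y=1$ and $Y=c$. Using $K=c+\frac32$ and $c^2=\frac32-c$, we find
\[
G(\tfrac12,1)=\frac34+\frac{(D-1)(D-c)}{4(D+c)},\qquad
G(\tfrac12,c)=\frac34+\frac{(1-c)(D-\frac32)^2}{D+c}.
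\]
Both values are at least $\frac34$, so $\Gamma\ge\frac34-3\epsilon$. (The constant $\kappa$ was chosen to produce this square.)

\smallskip\noindent\textbf{Case 2:} $D>2$.
Let
\[
d=\min\{D,3\}-2\in(0,1],\qquad x=X(0),\qquad q=\int_2^{2+d}\sigma,\qquad y=cu=\tfrac c2-c\epsilon .
\]
Then $X(1)=K-\kappa x$. Monotonicity gives $X(2+d)\ge X(D)\ge y$, and hence $\int_{2+d}^3\sigma\ge(1-d)y$. Therefore
\begin{equation}\label{eq:a}
\Gamma=\int_0^{2+d}(1-\sigma)+\int_{2+d}^3\sigma\ \ge\ 2-K+cx+d-q+(1-d)y .
\end{equation}

We apply Lemma~\ref{lem:spread} twice. For $m=0$, it gives $x\ge0.95(K-\kappa x)+0.36\,(q+(1-d)y)$, and so
\begin{equation}\label{eq:b}
x\ge0.8078+0.1317\,\bigl(q+(1-d)y\bigr).
\end{equation}
For $m=d$, note that $\sigma\ge q/d$ on $[0,2]$. Hence $X(1+d)\ge q/d$, and
\[
X(d)=\int_d^1\sigma+X(1)-\int_{1+d}^2\sigma\le(1-d)x+K-\kappa x-(1-d)\frac qd .
\]
Together with $X(2+d)\ge y$, the lemma yields
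\begin{equation}\label{eq:c}
(1.95-d)\,q\le d\,\bigl(K-(c+d)x-0.36\,y\bigr).
\end{equation}

It remains to combine these three inequalities. All decimals are rounded in the safe direction. Substituting~\eqref{eq:b} into~\eqref{eq:a} gives
\[
\Gamma\ge0.3418+d-0.8917\,q+1.1083\,(1-d)y\ge0.7977+0.5441\,d-0.8917\,q-\epsilon .
\]
Suppose that $\Gamma<\frac34-\frac92\epsilon$. Then
\begin{equation}\label{eq:q}
q>0.053+0.61\,d+3\epsilon .
\end{equation}
Since $y\ge0.4114-\epsilon$, we get $q+(1-d)y>0.4644+0.1986\,d$. Now~\eqref{eq:b} gives $x>0.868+0.026\,d$, and thus $(c+d)x>0.714+0.889\,d$. We insert this bound, \eqref{eq:q}, $K<2.323$ and $0.36\,y\ge0.148-\epsilon$ into~\eqref{eq:c}:
\[
(1.95-d)(0.053+0.61\,d)+2.85\,\epsilon<d\,(1.461-0.889\,d)+\epsilon .
\]
Hence $0.279\,d^2-0.3245\,d+0.10335<0$. This is impossible, because
\[
0.3245^2<0.106<0.115<4\cdot0.279\cdot0.10335 .\qedhere
\]
\end{proof}

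\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $t_j$ be an optimal separator position. Suppose first that $t_j\le t_n/2$. In the notation of Lemma~\ref{lem:main}, the optimal bottleneck value is $(\frac12+\epsilon)t_n$. By Lemmas~\ref{lem:basic} and~\ref{lem:main}, the expected bottleneck value is at most $(\frac34+\frac32\epsilon)t_n$, as required.

Suppose now that $t_j>t_n/2$, so that the optimal bottleneck value is $t_j$. Append a request of weight $2t_j-t_n$. The center of the extended sequence is $t_j$, so by the first case the expected bottleneck value on it is at most $\frac32t_j$. By Observation~\ref{obs:mono}, the same bound holds before the extra request.

The lower bound is~\cite[Theorem~5]{kt17}; we include a short version of that argument. On $1,1,2,4,\dots$, the optimal bottleneck value is $t_n/2$ for all $n\ge2$. Let $g_n$ be the weight of the lighter partition after request $n$, divided by $t_n$. Then $g_n=2^{-j}$ if the separator was last moved $j\ge1$ requests ago, and $g_n=0$ otherwise. A move followed by $\ell-1$ requests without a move thus contributes $1-2^{1-\ell}\le\ell/4$ to $\sum_n g_n$. Hence $\sum_{n\le N}g_n\le N/4$ in every run. For some $n\in\{2,\dots,N\}$, the ratio $2(1-\Exp[g_n])$ is therefore at least $2-\frac{N}{2(N-1)}$, which tends to $\frac32$.
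\end{proof}

\section{Lower Bounds for an Arbitrary Number of Partitions}\label{sec:anyp}
We first bound deterministic algorithms by a direct construction that uses heavy requests. We then bound randomized algorithms by way of \Flow.

\subsection{Deterministic Algorithms for \Part: Direct Approach}
\begin{theorem}\label{thm:det}
Let $\gamma=1.6956\ldots$ be the real root of $\gamma^3=\gamma^2+2$. For every $p\ge3$, every deterministic algorithm for \Part{} with arbitrary weights has competitive ratio at least $\gamma$.
\end{theorem}
\begin{proof}
Suppose that an algorithm is $R$-competitive with $R<\gamma$. Choose a rational $r$ with $\max\{R,\frac53\}<r<\gamma$. Then
\[
r+1<r^2<3\qquad\text{and}\qquad 1+2/r^2>r .
\]
All weights below are rational and can be scaled to integers by a common factor.

The input starts with $p-2$ ones, followed by $r-1$ and $2-r$. The total weight is $p-1$, and the optimal bottleneck value is $1$. As long as the optimum is $1$, the algorithm needs separators at all of $1,\dots,p-2$, since otherwise some partition weighs at least $r$. We distinguish two cases for the remaining separator.

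\smallskip\noindent\textbf{Case 1:} The algorithm places no separator at $p-1$.
The next request has weight $1$, and the optimum is still $1$. The last three requests weigh $2$ in total, and position $p-1$ is no longer available. The remaining separator must therefore stay between $r-1$ and $2-r$, and none is placed after the new request.

The final request has weight $r$. The algorithm now has a partition that contains $2-r$, $1$ and $r$, and so weighs at least $3$. The partitioning into $p-3$ single ones and
\[
(1,\ r-1),\qquad(2-r,\ 1),\qquad(r)
\]
has bottleneck value $r$. Thus $R\ge3/r>r$, a contradiction.

\smallskip\noindent\textbf{Case 2:} The algorithm places a separator at $p-1$.
The next request has weight $2/r>1$, and the optimum becomes $2/r$. Removing any separator would create a partition of weight at least $2>R\cdot2/r$. Hence no separator is placed after the new request.

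The final request again has weight $r$, and the algorithm has a partition of weight at least $2/r+r$. The partitioning into $p-3$ single ones and
\[
(1,\ r-1),\qquad(2-r,\ 2/r),\qquad(r)
\]
has bottleneck value $r$, because $r^2>r+1$. Thus $R\ge1+2/r^2>r$, a contradiction.
\end{proof}

\textbf{Remark.} Corollary~3 of~\cite{kt17} states a ratio of $1.68+O(1/p)+O(w_{\max}/t_n)$ for \Part, where $w_{\max}$ is the largest weight. Our instances have $w_{\max}/t_n=O(1/p)$, so the constant in the last term cannot be independent of $p$. Rounding the separators of a scheme for \Flow{} gives an error of $O(p\,w_{\max}/t_n)$.

\textbf{Remark.} The proof uses that a separator cannot be inserted just \emph{before} the current request. The pseudocode of the $2$-competitive algorithm in~\cite{kt17} may make such insertions, but they are easy to avoid. Let $\beta=\max\{w_{\max},t_n/p\}$ for the current prefix, and insert a separator whenever the last partition exceeds $\beta$. If none is free, first merge two adjacent partitions of total weight at most $2\beta$. These exist by averaging over all $p$ partitions if $p$ is even, and over the first $p-1$ if $p$ is odd. No partition ever exceeds $2\beta$.

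For $p\ge3$, the optimal deterministic ratio thus lies in $[\gamma,2]$. We leave open whether it tends to $\gamma$ as $p\to\infty$.

\subsection{Randomized Algorithms: Approach via \Flow}
Throughout this section, $L=\ln4$.

\begin{theorem}\label{thm:flow}
For every $p\ge2$, every randomized algorithm for \Flow, and every randomized algorithm for \Part{} on all-ones sequences, has competitive ratio at least
\[
\frac{pL}{p-1+L}\ \ge\ \ln4-\frac{0.54}{p}.
\]
\end{theorem}

The bound exceeds $1.228$ for $p=3$, $1.334$ for $p=10$, and $1.380$ for $p=100$. The proof uses the continuous increasing function
\[
h(x)=\begin{cases}Lx&\text{if }0<x\le1,\\ \ln(4x)&\text{if }x\ge1.\end{cases}
\]
The following elementary inequality accounts for a single merge.

\begin{lemma}\label{lem:merge}
Let $a,b>0$, $s=a+b$ and $\mu\ge1$. Then
\[
h(a)+h(b/\mu)\le h(s)+\ln^+\frac s\mu+(L-1)\ln^+\frac{\min\{s,\mu\}}{\max\{a,1\}} .
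\]
\end{lemma}
\begin{proof}
If $s\le1$, then the left side is at most $La+Lb=h(s)$. So let $s>1$. For $\mu\ge s$, the right side is constant and the left side decreases in $\mu$, so we may assume that $\mu\le s$. Let $a'=\max\{a,1\}$ and $b'=\max\{b,1\}$. We have to show that $h(a)+H(\mu)\le\ln(4s)$, where
\[
H(\mu)=h(b/\mu)+\ln(\mu/s)-(L-1)\ln^+(\mu/a') .
\]
On $[1,b']$, the sum of the first two terms is constant, so $H(\mu)\le H(1)$. On $[b',s]$, the first term is $Lb/\mu$, so $H$ is a convex function of $\ln\mu$ on either side of $a'$. It therefore suffices to check $\mu=1$, $\mu=s$, and, if $a>b'$, also $\mu=a$. We use that $4^z\le(1+z)^2$ for $z\in[0,1]$.

\smallskip\noindent\textbf{Case 1:} $\mu=1$. The claim is $h(a)+h(b)\le\ln(4s^2)$, and by symmetry we may assume $a\le b$.
\begin{itemize}
\item If $b\le1$, then $s\le2$ and $4^s=4\cdot4^{s-1}\le4s^2$.
\item If $a\le1<b$, then $4^a\,b\le(1+a)^2b=s^2-(b-1)(b-a^2)\le s^2$.
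\item If $a>1$, then the claim is $16ab\le4s^2$.
\end{itemize}

\noindent\textbf{Case 2:} $\mu=a>b'$. The claim is $Lb/a\le2\ln(1+b/a)$, which holds since $b/a\le1$.

\smallskip\noindent\textbf{Case 3:} $\mu=s$. If $a\ge1$, the claim is $1-a/s\le\ln(s/a)$, which is true. If $a<1$, it is $a+b/s\le1+\ln s$. This holds because $a+b/s=1+a(1-1/s)$.
\end{proof}

Fix an arbitrary run of an algorithm for \Flow. Let $B(t)$ be the bottleneck value after all operations at time $t$. The function $B$ is non-decreasing, and $B(t)\ge t/p$.

\begin{lemma}\label{lem:run}
In every run and for all $0<T_0<T$,
\[
L\int_{T_0}^T\frac{dt}{B(t)}\le(p-1+L)\ln\frac{pT}{T_0}+L .
\]
\end{lemma}
\begin{proof}
We identify a separator with its position, which is also its insertion time. Separators that are removed at the moment of their insertion are ignored. Order the separators inserted during $(T_0,T)$ by removal time, with those that are never removed coming last and with ties broken arbitrarily.

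We define a binary tree of intervals with root $[T_0,T]$. An interval $I$ is a leaf if no separator is ever inserted in its interior. Otherwise, it is split at $z(I)$, the last separator in our order that lies in its interior. For a node $I=[l,r]$, let
\[
\Lambda(I)=\sum_{\text{inner nodes }J\subseteq I}\ln^+\frac{|J|}{B(z(J))},
\qquad
\Delta(I)=\ln^+\frac{\min\{B(r),|I|\}}{B(l)} .
\]
We proceed in three steps.
\begin{enumerate}
\item We show by induction that every node $I=[l,r]$ satisfies
\begin{equation}\label{eq:ind}
L\int_I\frac{dt}{B(t)}\le h\left(\frac{|I|}{B(l)}\right)+\Lambda(I)+(L-1)\Delta(I).
\end{equation}
All terms are invariant under scaling, so assume that $B(l)=1$.

Let $I$ be a leaf of length $x$. Then $B(t)\ge\max\{1,t-l\}$ on $I$. If $x\le1$, the left side is at most $Lx=h(x)$. If $x>1$, it is at most $L(1+\ln x)=h(x)+(L-1)\ln x$, and $\Delta(I)=\ln x$ because $B(r)\ge x$.

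Let $I$ be an inner node whose left and right children $I_1,I_2$ have lengths $a,b$. Put $s=a+b$ and $\mu=B(z(I))\in[1,B(r)]$. Then
\[
\Lambda(I)=\Lambda(I_1)+\Lambda(I_2)+\ln^+(s/\mu).
\]
The three possibly empty intervals
\[
[1,\min\{\mu,a\}),\qquad[\max\{a,1\},\min\{s,\mu\}),\qquad[\mu,\min\{B(r),b\})
\]
are disjoint subsets of $[1,\min\{B(r),s\})$. Integrating $dm/m$ over them gives
\[
\Delta(I)\ge\Delta(I_1)+\ln^+\frac{\min\{s,\mu\}}{\max\{a,1\}}+\Delta(I_2).
\]
Adding~\eqref{eq:ind} for $I_1$ and $I_2$ and applying Lemma~\ref{lem:merge} now proves~\eqref{eq:ind} for $I$.

\item We show that, for every $m>0$, at most $p-1$ inner nodes $J$ satisfy $B(z(J))\le m<|J|$. The split points of these nodes are distinct. Let $z^*$ be the rightmost one, so that $B(z^*)\le m$. It suffices to show that all of them are in place at time $z^*$.

Suppose that $z(J)<z^*$ has been removed by time $z^*$. By the choice of $z(J)$, every separator that is ever inserted in the interior of $J$ has been removed by then. In particular, $z^*$ is not in the interior of $J$, so $J\subseteq[0,z^*]$. At time $z^*$, the interval $J$ thus lies within one partition. This gives $B(z^*)\ge|J|>m$, a contradiction.

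\item For the root, $\Lambda$ is the integral, with respect to $dm/m$, of the number of nodes counted in Step~2. This number is zero unless $T_0/p\le m\le T$. Hence $\Lambda\le(p-1)\ln(pT/T_0)$. For the root, we also have $\Delta\le\ln(pT/T_0)$, and the $h$-term is at most $L+\ln(pT/T_0)$. The lemma follows from~\eqref{eq:ind}.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Consider an $R$-competitive algorithm. For \Flow, we have $\Exp[B(t)]\le Rt/p$ after the warm-up period. An algorithm for all-ones sequences is an algorithm for \Flow{} that acts only at integer times, and it satisfies $\Exp[B(t)]\le\Exp[B(\lceil t\rceil)]\le R\lceil t/p\rceil$. In both cases, for every $T_0$ after the warm-up period and every $T>T_0$,
\[
\Exp\left[\int_{T_0}^T\frac{pB(t)}{t^2}\,dt\right]\le R\left(1+\frac p{T_0}\right)\ln\frac T{T_0}.
\]
On the other hand, the Cauchy--Schwarz inequality and Lemma~\ref{lem:run} show that, in every run,
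\[
\int_{T_0}^T\frac{pB(t)}{t^2}\,dt
\ \ge\ \frac{p\,\bigl(\int_{T_0}^Tdt/t\bigr)^2}{\int_{T_0}^Tdt/B(t)}
\ \ge\ \frac{pL\,\ln^2(T/T_0)}{(p-1+L)\ln(pT/T_0)+L}.
\]
We divide by $\ln(T/T_0)$, let $T\to\infty$, and then let $T_0\to\infty$. This gives
\[
R\ge\frac{pL}{p-1+L}=L-\frac{L(L-1)}{p-1+L}\ge L-\frac{0.54}{p}.\qedhere
\]
\end{proof}

Bar-On et al.~\cite{b20} give, for every $k$, a deterministic scheme with $k$ checkpoints with the following guarantee. At every time $t$ after an initial period, each of the $k+1$ intervals into which the checkpoints cut $[0,t]$ has length at most $(\ln4+o(1))\,t/k$, where $o(1)\to0$ as $k\to\infty$. The initial period can be made arbitrarily short by scaling. With $k=p-1$, this is a $(\ln4+o(1))$-competitive algorithm for \Flow, and we obtain:

\begin{corollary}\label{cor:flow}
The optimal competitive ratio of randomized algorithms for \Flow{} tends to $\ln4$ as $p\to\infty$.
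\end{corollary}

\end{document}
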